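# The Price of High-Frequency Coherence in Graph Spectral Compressed Sensing

Claude

*Autonomous unpublished manuscript*

Technical Report, January 2027

## Abstract

This report determines how many random vertices $\ell_1$ decoding needs to recover a low-frequency graph signal when only the low-frequency Laplacian eigenvectors are flat. Suppose that the graph has $N$ vertices and that the signal uses $N^{o(1)}$ bounded eigenvectors. Suppose also that the other eigenvectors, normalized to mean square one, have entries at most $\mu=N^\alpha$. We prove that the worst-case number of samples is $(\lfloor 1/\alpha\rfloor-1+o(1))\,\mu\gamma$ for every $\alpha\in(0,1/2]$ other than $1/3,1/4,\dots$. Here $\gamma$ is the value of an explicit convex program that involves only the low frequencies and the signs of the signal. In particular, $(1+o(1))\sqrt N$ samples recover a constant signal on every connected graph, and the leading constant is optimal. Gaussian kernel graphs on random points come within a logarithm of this worst case.

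## 1 Introduction

Compressed Sensing (CS) recovers a $K$-sparse vector by $\ell_1$ minimization from about $\mu^2K\ln N$ random rows of an $N\times N$ matrix $\Phi$, provided that $\Phi^T\Phi=NI$ and the entries of $\Phi$ are bounded by $\mu$ [1, 2, 3]. Zhu and Rabbat [4] took $\Phi$ to be the Laplacian eigenbasis of a graph, so that a row is a sample at a vertex. They observed that the first eigenvectors of a nearest-neighbor graph are flat while the later ones are nearly spikes. They measured this as follows.

**Definition 1.** For a set $T$ of columns, $\mu(T)$ is the largest modulus of an entry of $\Phi$ in those columns. The coherence of $\Phi$ is $\mu(\{1,\dots,N\})$.

The main theorem of [4] asserts that the coherence may grow polynomially with the frequency at no cost in samples, as long as the signal is smooth enough. This raises a natural question: exactly how many samples does the decoder pay for eigenvectors that the signal does not use?

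Let the signal use the first $K$ eigenvectors, let these be bounded by $\nu$, and let the coherence be $\mu$. The literature gives three kinds of answers.

1. A decoder that is told the band pays nothing. Least squares needs $O(\nu^2K\ln 2K)$ samples [5].
2. For $\ell_1$ decoding, Boyer, Bigot and Weiss [6, Theorem 3.3 and Remark 3.5] give a sufficient number of order $(\mu\nu K+\nu^2K^2)\ln N$; see also [7]. Adcock, Boyer and Brugiapaglia [8] give $\mu\nu K\ln^2N$ for random signs. Neither bound comes with a matching lower bound.
3. Lecué and Mendelson [9] show that rare spikes can defeat $\ell_1$ decoding on 1-sparse vectors, for matrices with independent entries. Exact thresholds are known for Gaussian matrices [10], and for flat orthogonal matrices with random signals of proportional sparsity [11]. We know of none for coherent partial orthogonal ensembles.

In this report we find the exact worst-case threshold when $\mu$ is large compared with $K$. For $\mu=N^\alpha$ it has no logarithmic factor, and its leading constant is a staircase in $\alpha$ with jumps at $1/3,1/4,1/5,\dots$. It follows that the guarantee of [4] does not hold as stated, and we give a stable recovery theorem with the optimal number of samples in its place.

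## 2 Notation and Definition

Graphs are connected, with vertices $1,\dots,N$, nonnegative weights $W$ and Laplacian $L=D-W$. We write $\langle f,g\rangle=\frac1N\sum_if(i)g(i)$, and *orthonormal* refers to this inner product. The norms $\|\cdot\|_{L^p}$ are normalized in the same way, while the norms $\|\cdot\|_p$ are not. The Euclidean operator norm is $\|\cdot\|$.

A *graph Fourier basis* $\Phi=[\phi_1,\dots,\phi_N]$ is an orthonormal eigenbasis of $L$, ordered by eigenvalue, with $\phi_1=\mathbf 1$. Put $T=\{1,\dots,K\}$. A *band* is any matrix $\Phi_T=[\phi_1,\dots,\phi_K]$ with orthonormal columns and $\phi_1=\mathbf 1$. We let $P$ be the orthogonal projection onto its range, and set
$$\nu=\mu(T),\qquad B=K\nu\ln N .$$

The sample set $\Omega$ contains each vertex independently with probability $M/N$. A subscript $\Omega$ selects rows, so $\Phi_\Omega$ is the partial graph Fourier ensemble. Given the samples of $\Phi x$, $\ell_1$ decoding returns a solution $x^*$ of
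$$\min_z\|z\|_1\quad\text{s.t.}\quad\Phi_\Omega z=\Phi_\Omega x .$$
It *recovers* $x$ if $x$ is the only solution, and *fails* if $x$ is not a solution. Recovery persists when $\Omega$ grows, and failure persists when $\Omega$ shrinks. The vector $x_K$ keeps the first $K$ entries of $x$.

All parameters may depend on $N$ unless they are called fixed, and $N$ is large. *With high probability* (w.h.p.) means with probability tending to one.

**Definition 2.** Let $x\ne0$ have support $S\subseteq T$ and sign vector $\sigma\in\{0,\pm1\}^K$. Let $\mathcal F$ be the set of $q\in\mathbb R^N$ such that
$$\langle q,\phi_k\rangle=\sigma_k\ \ (k\in S),\qquad|\langle q,\phi_k\rangle|\le1\ \ (k\in T\setminus S),\qquad\|q-Pq\|_{L^2}\le1 .$$
Define $\gamma(x)=\gamma(\sigma)=\min_{q\in\mathcal F}\|q\|_\infty$ and $\Gamma=\max_\sigma\gamma(\sigma)$.

These numbers depend on the graph only through its band. Bessel's inequality and the choice $q=\Phi_T\sigma$ give
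$$\sqrt{|S|}\le\gamma(x)\le\|\Phi_T\sigma\|_\infty\le K\nu .\tag{1}$$
Thus $\gamma=1$ for the constant signal. For uniformly random signs, Hoeffding's inequality gives $\gamma\le2\nu\sqrt{K\ln N}$ w.h.p.

The upper end of (1) also occurs. Take the cosine band, $\phi_{k+1}(i)=\sqrt2\cos(\pi k(i-\frac12)/N)$ for $k\ge1$, and let all $K$ signs be positive. The Fejér kernel $f=\phi_1+\sqrt2\sum_{k=1}^{K-1}(1-k/K)\phi_{k+1}$ has $\|f\|_{L^1}=1$. Hence $\|q\|_\infty\ge\langle q,f\rangle\ge K/\sqrt2$ for all $q\in\mathcal F$.

**Definition 3.** Given a band, the *worst-case threshold* $M^*(x,\mu)$ is the infimum of those $M$ for which $\ell_1$ decoding recovers $x$ with probability at least $1/2$, for every graph Fourier basis with that band and coherence at most $\mu$.

The coherence never exceeds $\sqrt N$. The case $\mu=\sqrt N$ therefore places no assumption on the high frequencies.

## 3 Main Result

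**Theorem 3.1.** *Fix $\epsilon\in(0,1)$. Let $\Phi_T$ be a band, let $B^{20}\le\mu\le\sqrt N$, and let $r$ be an integer with $1\le r\le\ln N$.*

*(a) Suppose that $\mu\ge B^{20}N^{1/(r+2)}$. Take any graph Fourier basis with band $\Phi_T$ and coherence at most $\mu$. Then w.h.p. $\ell_1$ decoding recovers, simultaneously, all nonzero $x$ supported on $T$ for which*
$$M\ge(1+\epsilon)\,r\mu\,\gamma(x).$$
*If $M\ge(1+\epsilon)r\mu\Gamma$, then w.h.p. all $x\in\mathbb R^N$ satisfy*
$$\|x-x^*\|_1\le\frac{32K\nu}{\epsilon\,\Gamma}\,\|x-x_K\|_1 .\tag{2}$$

*(b) Suppose that $r=1$ or $\mu\le B^{-20}N^{1/(r+1)}$. Let $x\neq0$ be supported on $T$. There is a graph with simple Laplacian spectrum, band $\Phi_T$ and coherence at most $\mu$ on which $\ell_1$ decoding fails for $x$ w.h.p. whenever*
$$M\le(1-\epsilon)\,r\mu\,\gamma(x).$$

**Corollary 3.2.** *Suppose that $1<\mu\le\sqrt N$, $\ln B=o(\ln\mu)$ and $\ln\mu/\ln N\to\alpha$. Then*
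$$M^*(x,\mu)=(1+o(1))\,\mu\gamma(x)\times\begin{cases}\lfloor1/\alpha\rfloor-1,&\alpha>0,\ 1/\alpha\notin\{3,4,\dots\},\\ \ln N/\ln\mu,&\alpha=0.\end{cases}$$
*If $1/\alpha\in\{3,4,\dots\}$, the last factor lies between $1/\alpha-2$ and $1/\alpha-1$.*

Informally, the staircase arises as follows. An eigenvector of height $\mu$ lives on about $N/\mu^2$ vertices. When $M\approx\mu$, about $N\mu^{-r}$ such eigenvectors contain $r$ samples each. They can cover all the samples when $\mu^{r+1}\ll N$. The decoder can then explain the data $r$ samples at a time, at a cost of $1/(r\mu)$ per unit.

For $\alpha>0$, the corollary replaces the factor $\nu K\ln N$ of [6] by a bounded multiple of $\gamma(x)$. This saves a logarithm for every signal and a further factor of about $\sqrt{K/\ln N}$ for random signs. Part (b) shows that nothing more can be saved, for any band or sign pattern. For a linear compressible signal, with $\|x-x_k\|_2=O(k^{-s})$ and $s>1/2$, the tail in (2) is $O(K^{1/2-s})$.

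The coherence profile of [4] can also be treated exactly. Let $T_1,T_2,\dots$ be the consecutive blocks of $K$ frequencies.

**Corollary 3.3.** *Fix $K$, $C\ge\sqrt2$ and $s\in(1,3/2)$ with $1/(s-1)\notin\mathbb Z$. Over the graph Fourier bases with $\mu(T_j)\le Cj^{s-1}$ for all $j$, the worst-case threshold for the constant signal is*
$$(1+o(1))\left(\left\lfloor\frac1{s-1}\right\rfloor-1\right)C\left(\frac NK\right)^{s-1}.$$

The constant signal has zero linear approximation error. So [4, Theorem 3.1] would recover it from a number of samples independent of $N$. The class of bases grows with $s$, and hence that theorem cannot hold as stated for any $s>1$.

The graphs in Theorem 3.1(b) are built for the purpose. A standard graph is almost as hard.

**Theorem 3.4.** *Fix $\beta>0$. Let $X_1,\dots,X_N$ be independent and uniform in $[0,1]^2$, and let $W_{il}=e^{-\beta|X_i-X_l|^2}$. Choose a graph Fourier basis and then draw $\Omega$. If $\nu_0\ge1$ and $\nu_0M=o(\sqrt N/\ln N)$, then w.h.p.*
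$$\|x^*\|_1=o(\|x\|_1)$$
*uniformly over all nonzero $x$ whose support $S$ satisfies $\mu(S)\le\nu_0$.*

On this graph, the constant signal therefore needs between order $\sqrt N/\ln N$ and $(1+o(1))\sqrt N$ samples.

The upper bound combines the dual certificates of [1, 3] with the deletion method [12]. The use of spiky columns that meet a single sample is due to [9]. Our lower bound uses columns that meet $r$ samples, and makes them orthogonal by the dilation of Halmos [13]. Theorem 3.4 is motivated by the nearly Dirac eigenvectors observed by von Luxburg, Belkin and Bousquet [14].

## 4 Proof

We use Bernstein's inequality and three other standard estimates.

- If $Y$ is a sum of independent variables with values in $[0,\tau]$, then $\mathbb P(Y\ge t)\le2^{-t/\tau}$ for $t\ge6\,\mathbb EY$.
- If $\xi$ is uniform on the unit sphere of $\mathbb R^d$ and $\|u\|_2\le1$, then $\mathbb P(|u^T\xi|>t)\le2e^{-dt^2/2}$.
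- Let $A$ be a sum of independent centered $N\times n$ matrices of norm at most $R$, with $\|\mathbb EAA^T\|,\|\mathbb EA^TA\|\le v$. Then $\mathbb P(\|A\|\ge t)\le(N+n)\exp\big(-\frac{t^2/2}{v+Rt/3}\big)$ [15, Theorem 1.6].

The first lemma builds the certificates for part (a).

**Lemma 4.1.** *In the setting of Theorem 3.1(a), let $1\le\bar\gamma\le K\nu$, $M=(1+\epsilon)r\mu\bar\gamma$ and $\eta=\epsilon\bar\gamma/(2K\nu)$. Then w.h.p. $\Phi_{\Omega T}$ is injective and the following holds. For every sign vector $\sigma$ with support $S$ and $\gamma(\sigma)\le\bar\gamma$, the row space of $\Phi_\Omega$ contains a vector $v$ with $v_j=\sigma_j$ on $S$ and $|v_j|\le1-\eta/4$ off $S$.*

*Proof.* Note that $\mu\le M\le2B\mu$, $\eta\le\epsilon/2$ and $B^{-2}=o(\eta)$.

For each $\sigma$ as above, let $q^0$ attain $\gamma(\sigma)$ and put $q=(1-\eta)q^0+\eta\Phi_T\sigma$. By (1),
$$\|q\|_\infty\le\min\{(1+\epsilon/2)\bar\gamma,\ B\}.$$
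Also $\langle q,\phi_j\rangle=\sigma_j$ on $S$, and $|\langle q,\phi_j\rangle|\le1-\eta$ off $S$. By Bessel's inequality, the set
$$J_\sigma=\{j>K:|\langle q,\phi_j\rangle|>1/B\}$$
has at most $B^2$ elements. Let $\mathcal Q$ consist of all these functions $q$ together with $\phi_1,\dots,\phi_K$.

Put $\tau=\mu/B^4$. Let $\phi_j'$ keep the entries of $\phi_j$ of modulus at most $B^3$, and let $\phi_j''$ keep those of modulus in $(B^3,\tau]$. The remaining entries lie in $H_j=\{i:|\phi_j(i)|>\tau\}$. Since $\|\phi_j\|_{L^2}=1$,
$$\|\phi_j-\phi_j'\|_{L^1}\le B^{-3},\qquad|H_j|\le N/\tau^2 .\tag{3}$$
Let $\Delta$ be the union of those sets $H_j\cap\Omega$ that have more than $r$ elements.

We claim that w.h.p. $|\Omega|\le2M$ and, for all $j$ and all $g\in\mathcal Q$,
$$\Big|\frac1M\sum_{i\in\Omega}g(i)\phi_j'(i)-\langle g,\phi_j'\rangle\Big|\le B^{-6},\tag{4}$$
$$\frac1M\sum_{i\in\Omega}|\phi_j''(i)|\le6B^{-3},\qquad|\Delta|\le MB^{-10}.\tag{5}$$
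In (4) the summands are at most $B^4/M\le B^{-16}$, and the variance is at most $B^2/M\le B^{-18}$. Each of the at most $(3^K+K)N\le e^{3B}$ inequalities therefore fails with probability at most $2e^{-B^6/3}$. The first bound in (5) fails for a given $j$ with probability at most $2^{-6B}$, by (3) and the first estimate above.

For the second bound, let $n_j=|H_j\cap\Omega|$. This binomial variable has mean at most $M/\tau^2\le2B^9/\mu$. Moreover $n_j1_{\{n_j>r\}}\le n_j(n_j-1)\cdots(n_j-r)$. Using $N\le(\mu/B^{20})^{r+2}$, we obtain
$$\mathbb E|\Delta|\le N(2B^9/\mu)^{r+1}\le\mu B^{-20}.$$
Markov's inequality completes the claim. The rest of the proof is deterministic.

Fix $\sigma$, and discard the troublesome samples by setting
$$\Omega'=\Omega\setminus\Big(\Delta\cup\bigcup_{j\in J_\sigma}H_j\Big).$$
Every $H_j$ meets $\Omega\setminus\Delta$ in at most $r$ vertices. Hence $|\Omega\setminus\Omega'|\le MB^{-10}+rB^2\le2MB^{-10}$, and (4) holds on $\Omega'$ with error $3B^{-6}$.

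For $k\in T$ we have $\phi_k=\phi_k'$. So the entries of $G=\frac1M\Phi_{\Omega'T}^T\Phi_{\Omega'T}$ are within $3B^{-6}$ of those of $I$. Thus $G$ is invertible with $\|G^{-1}\|_{\infty\to\infty}\le2$, and $\Phi_{\Omega T}$ is injective. Define
$$b_k=\langle q,\phi_k\rangle-\frac1M\sum_{i\in\Omega'}q(i)\phi_k(i)\quad(k\in T),\qquad w=\Phi_TG^{-1}b .$$
Then $\|w\|_\infty\le6B^{-5}$. The certificate is
$$v_j=\frac1M\sum_{i\in\Omega'}(q+w)(i)\,\phi_j(i).$$

By the choice of $w$, $v_j=\langle q,\phi_j\rangle$ for $j\in T$. For $j>K$, pairing $w$ with $\phi_j'$ contributes at most $12B^{-2}$. Together with (3), (4) and (5), this gives
$$v_j=\langle q,\phi_j\rangle+O(B^{-2})+\frac1M\sum_{i\in H_j\cap\Omega'}(q+w)(i)\,\phi_j(i).$$
If $j\in J_\sigma$, the sum is empty and $|v_j|\le1-\eta+o(\eta)$. Otherwise it has at most $r$ terms, and
$$|v_j|\le\frac{r\mu(1+\epsilon/2)\bar\gamma}M+o(1)\le1-\frac\epsilon4+o(1)\le1-\frac\eta4 .\qquad\square$$

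*Proof of Theorem 3.1(a).* Put $\bar\gamma=\min\{\Gamma,\ M/((1+\epsilon)r\mu)\}$. If $\bar\gamma<1$ there is nothing to prove. Otherwise the conclusion of Lemma 4.1 holds w.h.p., because it persists when $\Omega$ grows. For $h\in\ker\Phi_\Omega$, the identity $v^Th=0$ gives
$$\Big|\sum_{j\in S}\sigma_jh_j\Big|\le(1-\eta/4)\|h_{S^c}\|_1 .\tag{6}$$
If $x$ has sign vector $\sigma$, it follows that $\|x+h\|_1\ge\|x\|_1+\frac\eta4\|h_{S^c}\|_1$. Since $h_{S^c}=0$ forces $h=0$, the vector $x$ is recovered.

Now let $\bar\gamma=\Gamma$, let $x$ be arbitrary, and put $h=x^*-x$. Choose $\sigma\in\{\pm1\}^K$ to agree with the signs of $h_T$. Then (6) gives $\|h_T\|_1\le(1-\eta/4)\|h_{T^c}\|_1$. Minimality of $x^*$ gives $\|h_{T^c}\|_1\le\|h_T\|_1+2\|x-x_K\|_1$. Hence $\|h\|_1\le16\|x-x_K\|_1/\eta$, which is (2). $\square$

For the lower bound, we first identify the direction in which the decoder will move away from $x$. It uses the band and at most one further function.

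**Lemma 4.2.** *Let $x\ne0$ have support $S\subseteq T$ and sign vector $\sigma$. There is a function $f=\Phi_Ta+t\psi$ with $t\ge0$, $\|f\|_{L^1}=1$ and $\|f\|_\infty\le B^2$ such that*
$$\sum_{k\in S}\sigma_ka_k-\sum_{k\in T\setminus S}|a_k|-t=\gamma(x).\tag{7}$$
*If $t>0$, then $P\psi=0$, $\|\psi\|_{L^2}=1$ and $\|\psi\|_\infty\le2K\nu$. If $t=0$, the function $\psi$ is omitted.*

*Proof.* The set $\mathcal F$ is compact and convex. By the minimax theorem, $\langle q,f\rangle$ has a saddle point $(q,f)$ on $\mathcal F\times\{\|f\|_{L^1}\le1\}$. Its value is $\gamma(x)=\|q\|_\infty>0$, so $\|f\|_{L^1}=1$.

Write $Pf=\Phi_Ta$ and $f-Pf=t\psi$ with $t=\|f-Pf\|_{L^2}$. The minimum of $\langle\cdot,f\rangle$ over $\mathcal F$ is the left side of (7), which proves (7). If $t>0$, every minimizer satisfies $q-Pq=-\psi$. Thus $\|\psi\|_\infty\le\|q\|_\infty+\|Pq\|_\infty\le2K\nu$. Finally $|a_k|\le\nu$, and (7) gives $t\le K\nu$. Hence $\|f\|_\infty\le3K^2\nu^2\le B^2$. $\square$

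The next lemma controls the random matrices that we add to restore orthogonality.

**Lemma 4.3.** *Let $Z$ be a random $N\times n$ matrix with $n\le N$. Suppose that, for each Euclidean unit vector $u$, the vector $Zu$ is uniform on a centered sphere of radius at most $\sqrt N$ in a subspace of dimension at least $N/2$. Then w.h.p. all entries of $Z$ are at most $4\sqrt{\ln N}$ in modulus. Moreover, let $\Omega$ be a given set and $V$ a given subspace with $|\Omega|+\dim V\le5M$. With probability at least $1-2e^{-5M}$,*
$$\|Z_\Omega u\|_2\le18\sqrt M\,\|u\|_2\qquad(u\in V).$$

*Proof.* For unit vectors $y,u$ we have $\mathbb P(|y^TZu|>t)\le2e^{-t^2/4}$. A union bound proves the first claim. For the second, take $1/4$-nets of the unit spheres of $\mathbb R^\Omega$ and $V$, with at most $9^{5M}$ pairs of points. The operator norm is at most twice the maximum over these pairs. Now take $t=4\sqrt{5M}$. $\square$

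The main construction interpolates the samples of $f$ at the cost predicted in Section 3.

**Lemma 4.4.** *In the setting of Theorem 3.1(b), let $M=(1-\epsilon)r\mu\gamma(x)$. Take $f$ and $\psi$ from Lemma 4.2, and let $E$ be the span of the band and $\psi$. Then $E^\perp$ has an orthonormal basis $\Psi$, with entries bounded by $\mu$, such that w.h.p. some $z$ satisfies*
$$\Psi_\Omega z=f_\Omega,\qquad\|z\|_1\le(1+o(1))\frac M{r\mu}.\tag{8}$$
*If $\mu\le B^{-20}N^{1/(r+1)}$, all but at most $N/B$ columns of $\Psi$ can be taken bounded by $4\sqrt{\ln N}$.*

*Proof.* We construct $\Psi$ at random, independently of $\Omega$, and show that all the claims hold jointly w.h.p. Fubini's theorem then gives a deterministic $\Psi$.

Put $\mu'=(1-1/B)\mu$, $m=|\Omega|$ and $F=\|f_\Omega\|_1$. We have $(1-\epsilon)r\mu\le M\le B\mu$, $\mathbb EF=M$ and $\operatorname{Var}F\le B^2M$. We may therefore condition on a set $\Omega$ with
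$$m\le2M,\qquad F=(1+o(1))M,\qquad\|f_\Omega\|_2\le B\sqrt F .\tag{9}$$
The orthogonal projection $P_E$ onto $E$ has diagonal entries at most $5K^2\nu^2/N$.

**Case 1: $\mu\le B^{-20}N^{1/(r+1)}$.** Put $n=\lfloor N/B\rfloor$ and $\rho=(B\mu)^{-2}$, so that $m\rho=o(1)$. Let $A$ be an $N\times n$ matrix with independent entries. Each entry equals $\mu'$ with probability $\rho$, equals $-\mu'$ with probability $\rho$, and is zero otherwise.

*Step 1: covering the samples $r$ at a time.* Call column $j$ *good* if it has exactly $r$ nonzero entries in the rows $\Omega$, and $A_{ij}f(i)>0$ at each of them. For a good column, let $w_j$ be the product of $|f(i)|$ over those $r$ rows. For the other columns let $w_j=0$. Put
$$\Lambda=n\rho^r(1-2\rho)^{m-r}\frac{F^{r-1}}{(r-1)!},\qquad z^0=\frac w{\mu'\Lambda}.$$
Since $F/r\ge\mu/B$ and $N\ge(B^{20}\mu)^{r+1}$,
$$\Lambda\ge\frac N{4B^{3r}\mu^{r+1}}\ge B^{2r+30}.$$

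For $i\in\Omega$, let $\Sigma_i$ be the sum of $|f(i_1)|\cdots|f(i_{r-1})|$ over ordered tuples of distinct elements of $\Omega\setminus\{i\}$. Then
$$\mathbb E(Az^0)(i)=f(i)\frac{\Sigma_i}{F^{r-1}},\qquad(F-rB^2)^{r-1}\le\Sigma_i\le F^{r-1}.$$
The mean therefore differs from $f(i)$ by at most $r^2B^4/F=O(B^{-14})$.

The variable $(Az^0)(i)$ is a sum of $n$ independent terms, one for each column. Each nonzero term has the sign of $f(i)$ and modulus at most $B^{2r}/\Lambda\le B^{-30}$. So the variance is at most $B^{-30}|f(i)|\le B^{-28}$. Summing over $i$ and using Markov's inequality, we find that w.h.p.
$$\|A_\Omega z^0-f_\Omega\|_2\le B^{-6}\sqrt M .\tag{10}$$
There is no cancellation in $A_\Omega z^0$. Hence $\|A_\Omega z^0\|_1=r\mu'\|z^0\|_1$ and $\|A_\Omega z^0\|_2\ge\mu'\|z^0\|_2$. By (9) and (10),
$$\|z^0\|_1=(1+o(1))\frac M{r\mu},\qquad\|z^0\|_2=O(B\sqrt M/\mu)=O(B^{-8}).\tag{11}$$

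We also need columns for a final correction. For $i\in\Omega$, a given column of $A_\Omega$ equals $\mu'e_i$ with probability at least $\rho/2$. Since $n\rho\ge B^{37}/2$, w.h.p. every $i\in\Omega$ has such a column $j(i)$. Let $J$ list these $m$ columns, so that $A_{\Omega J}=\mu'I$.

*Step 2: making the columns orthogonal.* Apply the matrix estimate with $v=2N/B^2$ and $R=\mu\le B^{-20}\sqrt N$. It gives $\|A\|\le\sqrt N$, except with probability at most $2Ne^{-B^2/5}$. By Cauchy–Schwarz and the bound on the diagonal of $P_E$,
$$\|P_EAu\|_\infty\le\sqrt5K\nu\,\|Au\|_{L^2}\le B\|u\|_2\qquad(u\in\mathbb R^n).\tag{12}$$

Let $U$ be a uniformly random Euclidean isometry from $\mathbb R^n$ into $(E+\operatorname{range}A)^\perp$. This space has dimension at least $N/2$. Set
$$A_0=A-P_EA,\qquad Z=U(NI-A_0^TA_0)^{1/2},\qquad Y=A_0+Z .$$
Then $Y^TY=NI$, and the columns of $Y$ lie in $E^\perp$.

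Conditionally on $A$, Lemma 4.3 applies to $Z$. So w.h.p. the entries of $Y$ are bounded by $\mu'+B+4\sqrt{\ln N}\le\mu$. Let $V$ be spanned by $z^0$ and the coordinate vectors indexed by $J$. It does not depend on $U$. By (12) and Lemma 4.3, w.h.p.
$$\|(Y-A)_\Omega u\|_2=O(B\sqrt M)\,\|u\|_2\qquad(u\in V).\tag{13}$$
Complete $Y$ to an orthonormal basis $\Psi$ of $E^\perp$ uniformly at random. By Lemma 4.3, the added columns are w.h.p. bounded by $4\sqrt{\ln N}$.

*Step 3: exact interpolation.* By (10), (11) and (13), the residual $b=f_\Omega-Y_\Omega z^0$ satisfies $\|b\|_2=O(B^{-6}\sqrt M)$. By (13), $\|Y_{\Omega J}-\mu'I\|=O(B\sqrt M)=o(\mu)$. Thus $z^1=Y_{\Omega J}^{-1}b$ exists, and
$$\|z^1\|_1\le\frac{2\sqrt m\,\|b\|_2}\mu=O\Big(\frac M{B^6\mu}\Big)=o\Big(\frac M{r\mu}\Big).$$
After extension by zeros, $z=z^0+z^1$ satisfies (8).

**Case 2: $r=1$.** If $\dim E^\perp$ is odd, choose a normalized function in $E^\perp$ bounded by $4\sqrt{\ln N}$, using Lemma 4.3. Make it a column of $\Psi$ and add it to $E$. Now $\dim E^\perp$ is even, $\dim E\le K+2$ and $(P_E)_{ii}\le B^2/N$.

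Choose a set $J$ of $\dim E^\perp$ vertices in advance. Since $(K+2)M/N=o(1)$, we may assume that $\Omega\subseteq J$. Let $X$ consist of the columns $J$ of $I-P_E$. It maps $\mathbb R^J$ into the space $E^\perp$ of the same dimension. So it has a polar decomposition $X=Q(X^TX)^{1/2}$, with $Q$ a Euclidean isometry onto $E^\perp$. We have
$$Q_{JJ}=X^TQ=(I-(P_E)_{JJ})^{1/2},\qquad\text{so}\qquad0\preceq I-Q_{JJ}\preceq(P_E)_{JJ}.$$
Restricting to $\Omega$ and taking the trace gives $\|I-Q_{\Omega\Omega}\|\le mB^2/N$.

Let $\Xi$ be a skew-symmetric orthogonal matrix on $\mathbb R^J$, conjugated by a uniformly random orthogonal matrix. Put
$$Z=\sqrt{N-\mu'^2}\,Q\Xi,\qquad Y=\mu'Q+Z .$$
Skew-symmetry gives $Y^TY=NI$, and we take $Y$ for the remaining columns of $\Psi$.

For a unit vector $u$, the vector $\Xi u$ is uniform on the unit sphere of $u^\perp$. Lemma 4.3 therefore applies to $Z$. W.h.p. the entries of $Y$ are bounded by $\mu'+4\sqrt{\ln N}\le\mu$, and
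$$\|Y_{\Omega\Omega}/\mu'-I\|\le\frac{mB^2}N+\frac{18\sqrt M}{\mu'}=O(B^{-9}).$$
By (9), the vector $z=Y_{\Omega\Omega}^{-1}f_\Omega$ satisfies $\mu'\|z\|_1\le F+O(B^{-9})\sqrt m\,\|f_\Omega\|_2=(1+o(1))M$. This is (8). $\square$

*Proof of Theorem 3.1(b).* By monotonicity we may take $M=(1-\epsilon)r\mu\gamma(x)$. Let $\Phi=[\Phi_T,\psi,\Psi]$, and let $h=(-a,-t,z)$ with $z$ from (8). Then $\Phi_\Omega h=0$. By (7), for all sufficiently small $\delta>0$,
$$\|x+\delta h\|_1-\|x\|_1=\delta\big(\|z\|_1-\gamma(x)\big)\le-\delta(\epsilon-o(1))\gamma(x)<0 .$$
So decoding fails.

It remains to realize $\Phi$ by a graph. Set
$$L=NI-\mathbf 1\mathbf 1^T+\sum_{j=2}^N\frac j{2N}\cdot\frac{\phi_j\phi_j^T}N .\tag{14}$$
The last sum has norm at most $1/2$. Thus $L\mathbf 1=0$ and the off-diagonal entries of $L$ lie in $[-3/2,-1/2]$. Hence $L$ is the Laplacian of a connected weighted graph. Its eigenvalues are $0$ and $N+j/(2N)$ for $j\ge2$, and its ordered eigenbasis is $\Phi$. $\square$

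*Proof of Corollary 3.2.* Put $\ell=\ln N/\ln\mu$ and $\delta=20\ln B/\ln\mu=o(1)$. Part (a) applies if $r+2\ge\ell/(1-\delta)$. Part (b) applies if $r=1$ or $r+1\le\ell/(1+\delta)$. In the first case of the corollary, $r=\lfloor1/\alpha\rfloor-1$ satisfies both conditions. If $\alpha=0$, each condition holds for some $r=(1+o(1))\ell$, and $r\le\ln N$ because $\mu\to\infty$. In the exceptional case use $r=1/\alpha-1$ in (a) and $r=1/\alpha-2$ in (b). Finally let $\epsilon\to0$. $\square$

*Proof of Corollary 3.3.* Put $\alpha=s-1$ and $r=\lfloor1/\alpha\rfloor-1$. For the upper bound, apply part (a) to the band $[\mathbf 1]$ with $\mu=C\lceil N/K\rceil^\alpha$.

For the lower bound, apply part (b) to the cosine band of size $\lceil K(\ln N)^{1/\alpha}\rceil$, with $\mu=(1-\epsilon)C(N/K)^\alpha$. Here $\gamma=1$. By Lemma 4.4, only $o(N)$ columns exceed $4\sqrt{\ln N}$. Place them last before applying (14).

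The band is bounded by $\sqrt2\le C$. On every block that contains a column beyond the band, $Cj^\alpha\ge\ln N\ge4\sqrt{\ln N}$. On the blocks that contain the last $o(N)$ columns, $Cj^\alpha\ge\mu$. So the coherence profile is respected, and we let $\epsilon\to0$. $\square$

For Theorem 3.4 we need the degrees $d_i=\sum_lW_{il}$ to be spread out. The sum includes $W_{ii}=1$, which does not change $L$. From here on, constants may depend on $\beta$.

**Lemma 4.5.** *Let $k=\lceil\ln N\rceil$. In the setting of Theorem 3.4, w.h.p. every interval of length $k$ contains $O(k)$ of the degrees.*

*Proof.* Let $g(t)=\int_0^1e^{-\beta(t-u)^2}du$. On $[0,1]$ we have $g>0$ and
$$g''(t)=-2\beta\big(te^{-\beta t^2}+(1-t)e^{-\beta(1-t)^2}\big)<0 .$$
For a set $I$ of $k$ vertices, put $\kappa_I(y)=\frac1N\sum_{l\notin I}e^{-\beta|y-X_l|^2}$. By the law of large numbers and equicontinuity, the average over all $l$ converges in probability to $g(y_1)g(y_2)$ in $C^2([0,1]^2)$. Removing $I$ changes it by $O(k/N)$ in that norm.

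Call $I$ *regular* if, throughout the square, $\kappa_I\ge c$ and the Hessian of $\ln\kappa_I$ has eigenvalues at most $-c$. For a small fixed $c\in(0,1)$, w.h.p. all sets $I$ are regular.

Let $I$ be regular. Along a ray in the square from the maximizer of $\kappa_I$, the derivative of $\ln\kappa_I$ at distance $t$ is at most $-ct$. Integrating in polar coordinates, the preimage under $\kappa_I$ of an interval of length $\delta$ has area at most $2\pi\delta/c^2$.

Call $I$ *clustered* if its degrees lie in an interval of length $k$. For $i\in I$ we have $0\le d_i-N\kappa_I(X_i)\le k$. So, for a clustered set, all the values $\kappa_I(X_i)$, $i\in I$, lie within $2k/N$ of the first. Conditioning on the points outside $I$ shows that $I$ is regular and clustered with probability at most $(C_1k/N)^{k-1}$, where $C_1=8\pi/c^2$.

The expected number of such sets is at most $N(eC_1)^k$. Hence w.h.p. there are at most $N^2(eC_1)^k\le(e^3C_1)^k$ clustered sets. An interval of length $k$ that contains $n\ge k$ degrees produces at least $(n/k)^k$ of them. Therefore $n\le e^3C_1k$. $\square$

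*Proof of Theorem 3.4.* Condition on the event of Lemma 4.5. Put $u_j=\phi_j/\sqrt N$, with eigenvalue $\lambda_j$. The matrix $W$ is positive semidefinite with unit diagonal. Let $\omega_j=(u_j^TWu_j)^{1/2}$. Then $\sum_j\omega_j^2=N$, and so $\sum_j\omega_j\le N$. The eigenvalue equation and Cauchy–Schwarz give
$$|d_i-\lambda_j|\,|u_j(i)|=|(Wu_j)(i)|\le\omega_j .$$

Both $d_i$ and $\lambda_j$ lie in $[0,N]$. Group the vertices by $l=\lfloor|d_i-\lambda_j|/k\rfloor$. Each group has $O(k)$ vertices. Use $|u_j(i)|\le1$ for $l=0$ and $|u_j(i)|\le\omega_j/(lk)$ otherwise. This gives $\|u_j\|_1=O((1+\omega_j)\ln N)$, and hence
$$\sum_{i,j}|\phi_j(i)|=O(N^{3/2}\ln N).\tag{15}$$

Let $f=\Phi x$, so that $\|f\|_\infty\le\nu_0\|x\|_1$. The vector $z=\frac1N\Phi^T(f1_\Omega)$ has the same samples as $x$. Therefore
$$\|x^*\|_1\le\|z\|_1\le\|x\|_1\cdot\frac{\nu_0}N\sum_{i\in\Omega}\sum_j|\phi_j(i)| .$$
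The last factor does not depend on $x$. By (15) its mean is $O(\nu_0M\ln N/\sqrt N)=o(1)$, and Markov's inequality finishes the proof. $\square$

## 5 Conclusion

Eigenvectors that a signal does not use still cost samples under $\ell_1$ decoding. In the worst case the number of samples is the product of the coherence $\mu$, the band constant $\gamma(x)$, and the number $r$ of samples that spiky eigenvectors can explain at a time. The upper bound uses only orthogonality, so it also applies outside graphs.

Our results require $K\nu\ln N\le\mu^{1/20}$, whereas the sufficient conditions of [6, 8] do not; we have not optimized this exponent. At the jumps $\alpha=1/3,1/4,\dots$ the threshold is only bracketed between the two adjacent steps. The extremal graphs are dense and weighted, and the threshold for sparse nearest-neighbor graphs remains open.
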